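# Immediate Dispatch of Heterogeneous Drones: How the Competitive Ratio Grows with the Number of Speeds

Claude

*Autonomous unpublished manuscript*

## Abstract

A fleet of $k$ drones with known depots and speeds must deliver packages in a metric space with minimum total travel time. We ask what is lost if each package has to be assigned to a drone as soon as it is ordered, while routes are planned only after the last order. For randomized rules against an oblivious adversary, we show that the optimal competitive ratio with $h$ distinct speeds is
$$\Theta\big((\log k)^{1-2^{1-h}}\big)$$
for every fixed $h$, and uniformly for $h\le\log\log\log k$. The ratio is thus constant for one speed, $\Theta(\log^{1/2}k)$ for two and $\Theta(\log^{3/4}k)$ for three. With no restriction on the number of speeds, it lies between $\Omega(\log k)$ and $O(\log^2k)$. None of these bounds depends on the number of packages or on the ratio between speeds. The rules for one speed and for unrestricted speeds run in polynomial time. The rules attaining the tight bound for $h\ge2$ take time exponential in $k$.

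## 1 Introduction

Delivery services often commit an order to a vehicle before they know the other orders. The sequence of stops can be chosen later, but the choice of vehicle is final.

Erlebach, Luo and Zhang [6] study the Min-Sum Collaborative Delivery (Min-Sum CD) problem, in which unit-capacity drones of different speeds deliver a known set of packages. They give a constant-factor approximation and compare it with a cheapest-insertion baseline. The baseline commits packages one at a time. They show that, already with two drones, it can lose a factor proportional to the ratio of the speeds. Their own algorithm avoids this loss, but it needs all packages in advance.

In this paper, we ask how much loss is forced by early commitment itself. The answer is governed by the number of drones and the number of distinct speeds.

We obtain three results, all for randomized rules against an oblivious adversary. (1) Packages can be collected online into one bundle per depot, without looking at the speeds, at a constant-factor loss. This is an online counterpart of the reduction to the Tree Combination Problem in [6]. It gives a constant competitive ratio for identical speeds in every metric. (2) For $h\le\log\log\log k$ speeds we give an $O((\log k)^{1-2^{1-h}})$-competitive rule, which takes time exponential in $k$ when $h\ge2$. For arbitrary speeds we give a polynomial-time $O(\log^2k)$-competitive rule. (3) We prove a matching lower bound for every $h\le\log\log\log k$, even when each package has its source equal to its destination. It implies a lower bound of $\Omega(\log k)$ for arbitrary speeds.

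Section 1.1 reviews earlier work, and Section 2 defines the model. Section 3 contains the bundling reduction. Section 4 gives the dispatch rules and Section 5 the lower bounds. Section 6 lists what remains open.

### 1.1 Related Work

**Collaborative Delivery.** Bärtschi et al. [3] study delivery by agents with different costs per unit distance. The 12-approximation of [6] groups packages into one tree per depot and combines the trees using the primal-dual method of Rathinam et al. [10]. These are offline results. We take from [6] the idea of first replacing the packages by one object per depot. The minimum spanning forest used there can change whenever a package arrives, so a different construction is needed.

**Fixed Territories.** Hwang, Jaillet and Zhou [7] assign requests to identical vehicles by a partition of the space fixed in advance. They show that the Voronoi partition has ratio $k$, and they obtain sublinear ratios for special depot configurations. Our rule for identical speeds has constant ratio for all configurations, but it uses randomness and remembers earlier requests.

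**Online Selection.** The closest model is that of Elmachtoub and Levi [5]. Each customer is irrevocably accepted or rejected, rejection has a given price, and the accepted customers may be served after all arrivals. They obtain ratios polylogarithmic in the number of customers, and square-root-of-logarithm bounds already appear in their work. Our two-speed case has the same underlying trade-off. In our problem, however, a package refused by the fastest drones has no individual price: it enters another dispatch problem. This nesting produces the exponents $1-2^{1-h}$. We must also choose among equally fast drones and remove the dependence on the number of packages.

**Online Network Design.** We use the greedy bound and the diamond graphs of Imase and Waxman [8], and clustering with a random radius as in [2, 4]. Section 4.3 uses the device of making a purchase with probability proportional to the current expense [1, 9].

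## 2 Preliminaries

Let $(X,d)$ be a finite metric space. There are at most $k$ drones. Drone $j$ has depot $r_j$, speed $p_j$ and *rate* $c_j=1/p_j$. The set of depots is $R$. A package has a source $s_i$ and a destination $t_i$.

For a set $S$ of packages, let $\tau_j(S)$ be the least time in which drone $j$ can deliver $S$. The drone starts at $r_j$, carries one package at a time directly to its destination, and need not return. The cost of an assignment $(S_j)_j$ is $\sum_j\tau_j(S_j)$. Its minimum, $\mathsf{OPT}$, is the optimum of non-preemptive Min-Sum CD.

**Definition 2.1 (Immediate Dispatch).** The metric and the fleet are known in advance. Packages arrive one at a time, and a *rule* assigns each one irrevocably to a drone before seeing the next. A randomized rule is *$\rho$-competitive* if, for every fixed sequence, the expected cost of its assignment is at most $\rho\cdot\mathsf{OPT}$. Let $\rho^*(k,h)$ be the infimum of the values $\rho$ achievable for every metric and every fleet with at most $k$ drones and at most $h$ distinct speeds.

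Logarithms are to base 2. We assume $k\ge16$ and write $L=\log k$. All hidden constants are absolute.

Let $\mathrm{tour}(Y)$ be the length of a shortest closed tour through a point set $Y$, and let $\mathrm{mst}(Y)$ be the length of a minimum spanning tree on $Y$. The function $\mathrm{tour}$ is monotone, and it is subadditive on sets that intersect. It is at least $\mathrm{mst}(Y)$ and at most twice the length of any connected graph containing $Y$.

**Definition 2.2 (Job Problem).** A *job* has a location in $X$ and a weight $w\ge0$. In distances and tours we identify a job with its location. Assigning a set $S$ of jobs to drone $j$ costs
$$f_j(S)=c_j\big(\mathrm{tour}(\{r_j\}\cup S)+w(S)\big).$$
Rules and competitiveness are defined as above, and $\mathrm{opt}$ denotes the minimum total cost. In a *depot instance*, every job is located in $R$.

Each $f_j$ is monotone and subadditive. Some optimal assignment gives all jobs at the same location to the same drone, since they can be moved to the fastest drone that serves one of them.

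**Lemma 2.3.** A $\rho$-competitive rule for the job problem gives a $6\rho$-competitive rule for packages.

*Proof.* Represent package $i$ by a job at $s_i$ of weight $d(s_i,t_i)$. A delivery route of length $\ell$ visits all its sources and carries each package separately. Hence the tour term is at most $2\ell$ and the weight term is at most $\ell$, so $f_j\le3\tau_j$. Following the tour and making a round trip from each source to its destination shows $\tau_j\le2f_j$. ∎

We also need the standard bound for greedy Steiner trees [8].

**Lemma 2.4.** For distinct depots $v_0,\dots,v_q$,
$$\sum_{i=1}^q d\big(v_i,\{v_0,\dots,v_{i-1}\}\big)\le L\cdot\mathrm{tour}(\{v_0,\dots,v_q\}).$$

*Proof.* Let $\delta$ be the $t$-th largest summand. The points giving the $t$ largest summands, together with $v_0$, are pairwise at distance at least $\delta$. Thus $(t+1)\delta$ is at most the tour length. Finally, $\sum_{t=1}^q1/(t+1)\le\ln k\le L$. ∎

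## 3 From Arbitrary Jobs to Jobs at Depots

We show that it suffices to treat depot instances. Sending each job to its nearest depot does not work, because a short part of an optimal tour may then be divided among many depots. We instead cluster the jobs, and use larger clusters wherever too many small ones compete.

### 3.1 The Bundling Procedure

Each depot $r$ has a *bundle* $B_r$ of jobs. A job located at $r$ joins $B_r$. Any other job $x$ belongs to the *group* $\sigma$, where $\sigma$ is the integer power of two with $\sigma\le d(x,R)<2\sigma$.

Groups are processed separately. Group $\sigma$ has radii $a_i=16^i\sigma$ and lists $N_i$ for $i\ge0$. The lists are initially empty, and the distance to an empty list is infinite. An entry of $N_i$ is a *center of level $i$*. Entries of different lists count as different centers. At the start, draw $\theta$ uniformly from $[2,3]$.

> **Algorithm 1: Bundling a job $x$ of group $\sigma$**
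>
> 1. Set $i=0$. While $d(x,N_i)>a_i$:
>    - Append $x$ to $N_i$.
>    - If fewer than 32 earlier entries of $N_i$ lie within distance $7a_i$ of $x$, mark the new center *open* and leave the loop.
>    - Otherwise mark it *crowded* and increase $i$ by one.
> 2. For $i=0,1,\dots$, let $z_i(x)$ be the first entry of $N_i$ within distance $\theta a_i$ of $x$. Stop as soon as $z_i(x)$ is open, and call this center the *head* of $x$.
> 3. Add $x$ to the bundle of the depot nearest to its head, breaking ties in a fixed way.

Step 2 is well defined. After Step 1 we have $d(x,N_0)\le a_0$. If $z_i(x)$ is crowded, then it lies within $a_{i+1}$ of $N_{i+1}$, so
$$d(x,N_{i+1})\le3a_i+a_{i+1}<\theta a_{i+1}.$$
Only finitely many lists are nonempty, so the search stops.

The lists and marks do not depend on $\theta$. Since lists grow only at the end, the centers $z_i(x)$ are unchanged if they are computed from the final lists. We use the final lists in the analysis.

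**Lemma 3.1 (Small Sets Have Few Heads).** Let $Y$ be a set of jobs of one group, chosen independently of $\theta$, with diameter at most $a_i$. The expected number of distinct heads of level at least $i$ among the jobs of $Y$ is less than 70.

*Proof.* For $q\ge i$, let $U_q$ be the set of open centers of level $q$ within distance $3a_q$ of $Y$. It contains every level-$q$ head of a job in $Y$. Its members are pairwise within distance $7a_q$, and the last of them is open. Hence $|U_q|\le32$.

For $u\in U_q$, let $E_u$ be the set of entries preceding $u$ in $N_q$. Say that $x$ *selects* $u$ if
$$d(x,u)\le\theta a_q<d(x,E_u).$$
Every job selects its own head. As $x$ ranges over $Y$, each of the two distances varies by at most $a_i$. Thus the probability that $u$ is selected by some but not all jobs of $Y$ is at most $2a_i/a_q$.

At most one head of a job in $Y$ is selected by all of $Y$. Indeed, suppose the heads of $x$ and $y$ both are, and that the head $u$ of $x$ has level $q$, no larger than the level of the head of $y$. Then $z_q(y)$ is defined and equals the open center $u$. So $u$ is also the head of $y$.

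The expectation is therefore at most $1+64\sum_{t\ge0}16^{-t}<70$. ∎

### 3.2 The Cost of the Bundles

Fix a job sequence and an optimal assignment, with a shortest closed tour for each drone. Let $c(x)$ be the rate of the drone that serves $x$. For a center $z$ of level $i$, define
$$\gamma(z)=\min\{c(x): x\text{ is a job of the same group and }d(x,z)\le8a_i\}.$$
Let $\Gamma$ be the sum of $a_i\gamma(z)$ over all groups, levels $i$ and centers $z\in N_i$.

We divide the jobs on each optimal tour into *pieces*. Let $t(x)$ be the position of $x$ along the tour, measured from the drone's depot. For each group $\sigma$, repeatedly take the first job $x$ of the group that is not yet in a piece. This job *leads* a new piece, consisting of the group's jobs with positions in $[t(x),t(x)+\sigma]$. Write $\sigma_P$ for the group of a piece $P$ and $c(P)$ for the rate of its drone. The jobs of $P$ lie on a path of length at most $\sigma_P$.

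**Lemma 3.2.** We have $\sum_Pc(P)\sigma_P\le4\,\mathrm{opt}$ and $\Gamma\le8\,\mathrm{opt}$.

*Proof.* Consider one tour. Give each leader $x$ of group $\sigma$ the interval $[t(x)-\sigma/2,\,t(x)]$. It lies within the tour because $t(x)\ge d(x,R)\ge\sigma$. Intervals from the same group are disjoint.

Suppose the intervals of leaders $x,x'$ from groups $\sigma<\sigma'$ meet. Then $d(x,x')\le\sigma'/2$, so
$$2\sigma>d(x,R)\ge d(x',R)-\sigma'/2\ge\sigma'/2.$$
This forces $\sigma'=2\sigma$. Every position therefore lies in at most two intervals, which proves the first inequality.

The level-0 centers of group $\sigma$ are more than $\sigma$ apart, so the jobs that created them lie in different pieces. Hence level 0 of all groups contributes at most $4\,\mathrm{opt}$ to $\Gamma$.

A center $z$ of level $i+1$ has at least 32 centers $z'$ of level $i$ within distance $7a_i$. These sets are disjoint for different $z$ in the same group, since such centers are more than $16a_i$ apart. Also $\gamma(z)\le\gamma(z')$, because $7a_i+8a_i\le8a_{i+1}$. Thus level $i+1$ contributes at most $16/32$ times as much as level $i$. Summing proves the second inequality. ∎

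**Lemma 3.3.** For each head $u$ there is a connected graph $H_u$ containing all jobs with head $u$, the depot of their bundle, and a job $y$ with $c(y)=\gamma(u)$. The graphs can be chosen so that
$$\Phi=\sum_u\gamma(u)\,\mathrm{len}(H_u)\qquad\text{satisfies}\qquad\mathbb E[\Phi]=O(\mathrm{opt}).$$
Moreover, $\gamma(u)\le c(x)$ for every job $x$ with head $u$.

*Proof.* Let $u$ have level $q$ in group $\sigma$. The last assertion holds because $d(x,u)\le3a_q$. Form $H_u$ from three kinds of edges.

1. Join $u$ to the depot of its bundle and to a job attaining $\gamma(u)$. The length is at most $2\sigma+8a_q\le10a_q$.
2. For each piece containing a job with head $u$, include the path of the piece and join one such job $x$ to $z_0(x)$. The length is at most $4\sigma$ per piece.
3. For each center $z$ of level $i<q$ that equals $z_i(x)$ for some job $x$ with head $u$, choose one such $x$ and join $z$ to $z_{i+1}(x)$. The length is at most $3a_i+3a_{i+1}=51a_i$ per center.

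Edges of the third kind lead level by level to $u$, so $H_u$ is connected.

The first kind contributes at most $10\Gamma$ to $\Phi$.

For the second kind, $\gamma(u)\le c(P)$ whenever $H_u$ uses $P$. By Lemma 3.1, a piece is used by fewer than 70 heads in expectation. The expected contribution is at most $280\sum_Pc(P)\sigma_P$.

For the third kind, $d(z,u)\le3a_i+3a_q$. Every job within $8a_i$ of $z$ is therefore within $8a_q$ of $u$, and so $\gamma(u)\le\gamma(z)$. The jobs of the group within distance $3a_i$ of $z$ form a set of diameter at most $a_{i+1}$. By Lemma 3.1, they have fewer than 70 heads of level above $i$ in expectation. The expected contribution is at most $70\cdot51\,\Gamma$.

Lemma 3.2 completes the proof. ∎

**Theorem 3.4 (Reduction to Depot Instances).** For any fleet, a $\rho$-competitive rule for depot instances gives an $O(\rho)$-competitive randomized rule for the job problem. The reduction takes polynomial time and does not use the speeds.

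*Proof.* Run Algorithm 1. After a job joins $B_r$, compute
$$\mu=\mathrm{mst}(\{r\}\cup B_r)+w(B_r).$$
If $r$ has no *proxy* yet, or $\mu$ exceeds the weight of its latest proxy, create a new proxy. This is a job at $r$ of weight $2\mu$, which is passed to the rule for depot instances. In either case, assign the arriving job to the drone that received the latest proxy of $r$.

Let $S$ be the set of jobs that follow a proxy of weight $b$ at $r$. When the last of them arrives we have $\mu\le b$, so $\mathrm{tour}(\{r\}\cup S)+w(S)\le2b$. The actual assignment therefore costs at most twice as much as the assignment of the proxies. For fixed $\theta$ the proxy sequence is fixed, so it remains to bound its expected optimum.

For the final bundle, put $M_r=\mathrm{tour}(\{r\}\cup B_r)+w(B_r)$. Always $\mu\le M_r$, and successive proxy weights at $r$ at least double. Their sum is thus at most $4M_r$.

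Regard a job $x$ located at a depot as its own head, with $\gamma(x)=c(x)$ and a one-point graph $H_x$. For each nonempty bundle $B_r$, choose a head $u_r$ of one of its jobs with $\gamma(u_r)$ minimum. All graphs $H_u$ of this bundle contain $r$, and $\gamma(u_r)\le c(x)$ for every $x\in B_r$. Hence
$$\sum_r\gamma(u_r)M_r\le2\Phi+\mathrm{opt}.$$
Some optimal tour of rate $\gamma(u_r)$ meets $H_{u_r}$. Extend it to visit $r$, adding length at most $2\,\mathrm{len}(H_{u_r})$, and give its drone all proxies at $r$. This assignment of the proxies costs at most
$$\mathrm{opt}+2\Phi+4(2\Phi+\mathrm{opt}).$$
By Lemma 3.3, the expectation is $O(\mathrm{opt})$. ∎

## 4 Dispatch Rules

We begin with one speed, then add speeds one at a time, and finally treat arbitrary fleets. In a depot instance we call the points of $R$ *sites*. For $Z\subseteq R$, let $J(Z)$ be the set of jobs that have arrived so far at sites in $Z$.

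### 4.1 Identical Speeds

**Theorem 4.1 (One Speed).** For drones of equal speed, there is a polynomial-time $O(1)$-competitive randomized rule, both for jobs and for packages.

*Proof.* In a depot instance, give each job to a drone based at its site. All tours have length zero, so this is optimal. Apply Theorem 3.4 and Lemma 2.3. ∎

### 4.2 Fleets with $h\ge2$ Speeds

Consider a depot instance. Call the drones of maximum speed *fast* and the others *slow*, and scale the rates so that fast drones have rate 1. Let $g(S)$ be the optimal cost of a job set $S$ when only slow drones may be used. The function $g$ is monotone and subadditive.

For disjoint sets of sites $Z$ and $B\ne\emptyset$, let $\mathrm{conn}(Z\mid B)$ be the least length of a forest on $Z\cup B$ that connects every site of $Z$ to $B$. Enlarging $B$ cannot increase it.

Fix $\lambda>0$. We maintain a set $A$ of sites, initially the depots of the fast drones. A nonempty set $Q\subseteq R\setminus A$ is *ripe* if
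$$\mathrm{conn}\big(Z\mid A\cup(Q\setminus Z)\big)\le\lambda\,g(J(Z))\qquad\text{for every }Z\subseteq Q.$$

> **Algorithm 2: Separating off the fastest drones**
>
> 1. Record the arriving job in $J$.
> 2. While there is a ripe set, add one to $A$.
> 3. *Accept* the job if its site is in $A$. Otherwise *reject* it.

**Lemma 4.2.** The accepted jobs can be served by fast drones at cost at most $(3+2\lambda)\,\mathrm{opt}$.

*Proof.* Fix an optimal assignment. Start with the union of its tours, which has length at most $\mathrm{opt}$. Call the tours of fast drones *attached*. We process the ripe sets in the order in which they were added. Throughout, every site of $A$ and every attached tour will be connected to a fast depot.

When $Q$ is added, let $Z$ be its sites that lie on no attached tour. Add a forest of length $\mathrm{conn}(Z\mid A\cup(Q\setminus Z))$, and declare all tours through $Z$ attached. This maintains the invariant.

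The newly attached tours belong to slow drones, and these drones serve all of $J(Z)$. By ripeness, the added length is at most $\lambda$ times their cost in the optimal assignment. Each tour becomes attached at most once, so the final graph has length at most $(1+\lambda)\,\mathrm{opt}$.

Use one fast drone for each component that meets $A$. The tours cost at most $2(1+\lambda)\,\mathrm{opt}$ in total, and the weights cost at most $\mathrm{opt}$. ∎

**Lemma 4.3.** The rejected jobs can be served by slow drones at cost at most $(1+L/\lambda)\,\mathrm{opt}$.

*Proof.* Let $O$ be the set of sites, other than fast depots, that lie on the tour of a fast drone in the optimal assignment. That assignment gives the rejected jobs outside $O$ to slow drones, so their $g$-value is at most $\mathrm{opt}$.

Divide $O$ into blocks according to the arrival at which a site enters $A$. Sites that never enter form a last block. For a block $P$, consider $A$ and $J$ just before that arrival, or at the end of the sequence for the last block. At this moment no set is ripe, and $J(P)$ is exactly the set of jobs ever rejected at sites of $P$.

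Since a nonempty $P$ is not ripe, it has a nonempty subset $Z$ with
$$\lambda\,g(J(Z))<\mathrm{conn}\big(Z\mid A\cup(P\setminus Z)\big).\tag{1}$$
Remove this *batch* $Z$ from $P$ and repeat, keeping $A$ and $J$ fixed, until $P$ is empty.

List the blocks chronologically, the batches of each block in reverse order of removal, and the sites of each batch arbitrarily. In (1), the set $A\cup(P\setminus Z)$ contains all fast depots and all batches listed before $Z$. Let $\delta(v)$ be the distance from $v$ to the nearest fast depot or earlier site in the list. The right side of (1) is then at most $\sum_{v\in Z}\delta(v)$.

Apply Lemma 2.4 to each fast tour, taking its depot first and then its sites in $O$ in list order. This gives $\sum_{v\in O}\delta(v)\le L\cdot\mathrm{opt}$. By subadditivity, the rejected jobs at $O$ have $g$-value at most $(L/\lambda)\,\mathrm{opt}$. Adding the two parts proves the lemma. ∎

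**Theorem 4.4 (Upper Bound for $h$ Speeds).** For $1\le h\le\log\log\log k$,
$$\rho^*(k,h)=O\big(L^{1-2^{1-h}}\big).$$

*Proof.* Suppose the job problem with at most $k$ drones and $h$ speeds has a $\rho_h$-competitive rule. On a depot instance with $h+1$ speeds, run Algorithm 2. Pass accepted jobs to the rule of Theorem 4.1 for the fast drones. Pass rejected jobs to the $\rho_h$-competitive rule for the slow drones.

Algorithm 2 is deterministic and ignores the decisions of these two rules, so each receives a fixed sequence. By Lemmas 4.2 and 4.3, the ratio on depot instances is
$$O(1+\lambda)+\rho_h(1+L/\lambda).$$
Choose $\lambda=\sqrt{\rho_hL}$ and apply Theorem 3.4. For an absolute constant $C\ge1$, we may thus take
$$\rho_1=C,\qquad\rho_{h+1}=C\big(\rho_h+\sqrt{\rho_hL}\big).$$

Write $\rho_h=\kappa_hL^{1-2^{1-h}}$. Then
$$\kappa_{h+1}=C\big(\kappa_hL^{-2^{-h}}+\sqrt{\kappa_h}\big).$$
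As long as $L^{2^{-h}}\ge2C$, the bound $\kappa_h\le4C^2$ is preserved. Among the integers $h\le\log\log L$, this condition fails only for a constant number of the largest. Each of those steps multiplies $\kappa_h$ by at most $2C$. So $\kappa_h=O(1)$ throughout the stated range, and Lemma 2.3 finishes the proof. ∎

The values $g(J(Z))$ can be computed by dynamic programming over subsets of sites. Exhaustive search for ripe sets then takes time $2^{O(k)}$ times a polynomial per arrival.

### 4.3 Arbitrary Speeds

For arbitrary fleets, we combine a cheapest-insertion step with random extensions of the territories of faster drones. Consider a depot instance. Drone $j$ has a set $V_j$ of sites, initially $\{r_j\}$. Its current *price* for a site $v$ is $c_j\,d(v,V_j)$.

> **Algorithm 3: Dispatching a job of weight $w$ at site $v$**
>
> 1. Choose $j$ minimizing $c_j(d(v,V_j)+w)$, and call the minimum $\chi$. Assign the job to $j$ and add $v$ to $V_j$.
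> 2. Compute $U=\sum_{u\in R}\min_jf_j(J(\{u\}))$, counting the new job.
> 3. For each integer power of two $b\in[U/k^2,\,4U]$, toss a coin with success probability $\min\{1,\chi/b\}$. On success, add $v$ to the set of the fastest drone whose price for $v$ is at most $b$.

**Theorem 4.5 (Arbitrary Speeds).** Every fleet of at most $k$ drones has a polynomial-time $O(\log^2k)$-competitive randomized rule.

*Proof.* By Theorem 3.4 and Lemma 2.3, it suffices to analyze Algorithm 3. The additions to $V_j$ define a spanning tree of $V_j$. Hence the final cost is at most twice the sum of all values $\chi$ and all prices in Step 3. That step considers $O(L)$ values of $b$, and each incurs an expected price of at most $\chi$. It remains to show $\mathbb E\sum\chi=O(L)\cdot\mathrm{opt}$.

Let $\mathrm{opt}_t$ be the optimum for the first $t$ jobs. At arrival $t$ we have $\mathrm{opt}_t\le U\le k\cdot\mathrm{opt}_t$. The first inequality is subadditivity, and the second holds because each term of $U$ is at most $\mathrm{opt}_t$. If $\mathrm{opt}_t=0$, then $w=0$ and $\chi=0$.

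Divide the other arrivals into phases according to the interval $(2^{q-1},2^q]$ containing $\mathrm{opt}_t$. Fix a phase and an optimal assignment for the prefix ending with it, using one drone per site. Let $W$ be its cost.

Consider a job of the phase at $v$, and let $j$ be its drone in this assignment. Just before the job arrives, put
$$D_j=\bigcup_{j':\,c_{j'}\le c_j}V_{j'},\qquad\pi=c_j\,d(v,D_j).$$
Some drone of rate at most $c_j$ has price at most $\pi$ for $v$. Thus $\chi\le\pi+c_jw$. Also $\pi\le c_j\,d(v,r_j)\le W\le2U$.

If $\pi=0$, then $\chi\le c_jw$. Otherwise, let $b$ be the least power of two that is at least $\max\{\pi,U/k^2\}$. Step 3 considers this value, and $b\le2\pi+2W/k$. Charge $b$ if its coin succeeds. Conditional on the past, the expected charge is
$$\min\{b,\chi\}\ge\min\{\pi,\chi\}\ge\chi-c_jw.$$

Prices only decrease, so after a success $v$ belongs to $D_j$ permanently. Each site is therefore charged at most once in the phase. Apply Lemma 2.4 to $r_j$ and the charged sites of drone $j$, in order of charging. Summing over $j$ shows that the values $\pi$ of all charged jobs total at most $LW$.

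The charges thus total at most $2LW+2W$. Consequently $\mathbb E\sum\chi\le(2L+3)W$ over the phase. The values $W$ of all phases sum to at most $4\,\mathrm{opt}$. ∎

## 5 Lower Bounds

In this section we use the original travel times, and every package has its source equal to its destination.

**Definition 5.1 (Trap).** A *$(k,h,\rho)$-trap* consists of a finite metric, a fleet with at most $k$ drones and at most $h$ speeds, and a finitely supported distribution on package sequences, such that $\mathbb E[\mathsf{OPT}]\le1$ and every deterministic rule pays at least $\rho$ with probability at least $1/2$.

Here $k$ may be any positive integer. By averaging over the random choices of a rule, a trap gives $\rho^*(k,h)\ge\rho/2$. One drone of speed 1 and one package at distance 1 form a $(1,1,1)$-trap.

To add a speed, we place tiny copies of a trap along a hidden random path. A new fast drone can cheaply serve all copies on the path, but a few of the copies turn out to lie off it.

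**Lemma 5.2 (Adding a Speed).** Suppose a $(k,h,\rho)$-trap exists with $\rho\ge1$. For every integer $D\ge\max\{\rho,16\}$, there is a $\big(4^Dk,\ h+1,\ \sqrt{\rho D}/24\big)$-trap.

*Proof.* Put $\varepsilon=\sqrt{\rho/D}\le1$ and $\beta=\varepsilon/\rho$.

**The metric and the fleet.** Let $G_0$ be one edge of length 1. Obtain $G_{s+1}$ from $G_s$ by replacing each edge $e=uv$, of length $|e|=2^{-s}$, by two paths $u\,m_e\,v$ and $u\,m'_e\,v$. The four new edges have length $|e|/2$. This preserves distances between old vertices.

Start with the shortest-path metric of $G_D$. Place a *fast* drone of speed 1 at an endpoint $o$ of $G_0$.

For each edge $e$ of $G_0,\dots,G_{D-1}$, attach a copy $K_e$ of the given trap by identifying one of its points with $m_e$. Multiply its distances by $\eta|e|$ and its speeds by $\eta/\beta$. Travel times within the copy are then multiplied by $\beta|e|$. Choose $\eta>0$ so small that:

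- every drone of a copy needs time at least 1 to travel distance $2^{-D}$;
- shortest closed tours of the individual copies have total length at most 1.

All copies use the same speeds, so there are at most $h+1$ speeds. The number of drones is at most $1+k(4^D-1)/3\le4^Dk$. Different copies are at distance at least $2^{-D}$.

**The sequence.** We construct paths $P_s$ in $G_s$, starting with $P_0=G_0$. For $s=0,\dots,D-1$, hold one *round* for each edge $e$ of $P_s$, in path order. In the round, present an independent sample of the trap's sequence in $K_e$. Afterwards, independently declare the round a *decoy* with probability $\varepsilon$. In $P_{s+1}$, replace $e$ by the path through $m'_e$ if the round is a decoy, and by the path through $m_e$ otherwise.

Let $\ell_t$ be the length of the edge in round $t$. These lengths are deterministic, and
$$\sum_t\ell_t=D,\qquad\sum_t\ell_t^2<2.$$

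**The optimum.** Let the fast drone follow $P_D$. This path has length 1 and visits $m_e$ for every round that is not a decoy. The drone can serve all those rounds in total time at most 2. Serve each decoy round optimally with the drones of its own copy. Then
$$\mathbb E[\mathsf{OPT}]\le2+\varepsilon\beta D=3.$$

**The cost of one round.** Fix a deterministic rule, and consider round $t$ with edge $e$. Let $E_t$ be the event that the rule gives a package of this round to a drone from outside $K_e$, or that its assignment of this round alone costs at least $\varepsilon\ell_t$.

Condition on all earlier samples and decoy decisions. The rule induces a deterministic rule for the given trap: follow it until it first uses an outside drone, and then continue in a fixed way. Since $\rho\beta=\varepsilon$, the event $E_t$ holds whenever the induced rule pays at least $\rho$. Thus $E_t$ has conditional probability at least $1/2$.

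Let $F_t\subseteq E_t$ be the event that the fast drone receives a package of round $t$. Define
$$Y_t=\begin{cases}\ell_t/2&\text{if }F_t\text{ holds and the round is a decoy},\\ \varepsilon\ell_t/2&\text{if }E_t\text{ holds and }F_t\text{ does not},\\0&\text{otherwise.}\end{cases}$$

Take shortest routes for the rule's final assignment. Split each route into legs ending at successive packages, and charge each leg to the round of the package at its end. We claim that round $t$ is charged at least $Y_t$.

Suppose $F_t$ holds and the round is a decoy, with $e=uv$. No round takes place on $um_e$, on $m_ev$, or on an edge derived from them. Every path to $K_e$ from $o$, or from the copy of another round, therefore passes through $u$ or $v$. The fast drone's first leg into $K_e$ has length at least $\ell_t/2$.

Suppose instead that $E_t$ holds and $F_t$ does not. If a leg charged to round $t$ starts outside $K_e$, a drone of some copy travels between two copies, which takes time at least 1. Otherwise, every drone serving the round belongs to $K_e$ and serves this round's packages before any others. The charged legs then serve the round's assignment on their own. By $E_t$, they cost at least $\varepsilon\ell_t$. This proves the claim.

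**The total cost.** The decoy decision is independent of the assignments made in its round. Conditional on all earlier rounds,
$$\mathbb E[Y_t\mid\text{past}]\ge\varepsilon\ell_t/4,\qquad\mathbb E[Y_t^2\mid\text{past}]\le\varepsilon\ell_t^2/4.$$
The conditional means sum to at least $\varepsilon D/4$. The martingale sum $\sum_t(Y_t-\mathbb E[Y_t\mid\text{past}])$ has variance at most $\varepsilon/2$. Chebyshev's inequality gives
$$\Pr\Big[\sum_tY_t<\frac{\varepsilon D}8\Big]\le\frac{32}{\varepsilon D^2}=\frac{32}{\sqrt\rho\,D^{3/2}}\le\frac12.$$
So the rule pays at least $\sqrt{\rho D}/8$ with probability at least $1/2$. Multiplying all speeds by 3 gives the required trap. ∎

**Theorem 5.3 (Competitive Ratio of Immediate Dispatch).** For $k\ge16$ and $1\le h\le\log\log\log k$,
$$\rho^*(k,h)=\Theta\big((\log k)^{1-2^{1-h}}\big).$$
For every larger $h$, the ratio $\rho^*(k,h)$ is $\Omega(\log k)$ and $O(\log^2k)$.

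*Proof.* The upper bounds are Theorems 4.4 and 4.5. Since $\rho^*\ge1$, for the first lower bound we may assume that $h\ge2$ and that $k$ exceeds an absolute constant.

Let $\Lambda$ be the largest power of two not exceeding $L/2$, and put $D_i=\Lambda/2^i$ for $1\le i\le h-1$. Since $2^h\le\log L$, all $D_i$ are integers of size at least 16 once $k$ is large.

Start with the $(1,1,1)$-trap, and apply Lemma 5.2 with $D_{h-1},\dots,D_1$ in this order. If a step gives a value $\rho<1$, use the initial trap in its place. Each step replaces $\rho$ by $\max\{1,\sqrt{\rho D_i}/24\}\le D_i$, so the hypothesis of the next step holds.

The final trap has at most $4^{\sum_iD_i}\le k$ drones and at most $h$ speeds. Using $\sum_ii2^{-i}\le2$, its value satisfies
$$\rho\ge\prod_{i=1}^{h-1}\Big(\frac{\Lambda}{576\cdot2^i}\Big)^{2^{-i}}\ge\frac{\Lambda^{1-2^{1-h}}}{4\cdot576}.$$
As $\Lambda>L/4$, this proves the first statement.

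For $h=\lfloor\log\log L\rfloor$ we have $L^{2^{1-h}}\le16$, so $\rho^*(k,h)=\Omega(L)$. The ratio is nondecreasing in $h$, which gives the remaining lower bound. ∎

## 6 Conclusion

We have determined, up to constant factors, the randomized competitive ratio of immediate dispatch for every fixed number of speeds. Equal speeds cost only a constant factor, and each further speed halves the distance of the exponent of $\log k$ from 1. The same asymptotic bounds hold against the preemptive optimum, which is within a factor of three of the non-preemptive one [6, Theorem 3.1].

For unrestricted speeds, the gap between $\log k$ and $\log^2k$ remains open. We also do not know whether the tight bounds can be attained in polynomial time for every fixed $h$, or by deterministic rules.
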